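\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Exact Worst-Case Number of Pseudo-Modes of the Smoothed Hamming Loss at Every Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cumulative smoothed Hamming loss of samples in $[0,1]$ is known to be quasi-convex at the scale $k=2.633$. We determine its largest possible number of local minimizers at every scale. It can have $s$ local minimizers if and only if $k>4\artanh\xi_s$, where $\xi_s$ is the largest zero of the Legendre polynomial of degree $s$. The worst-case number therefore grows like $e^{k/4}$. The same proof gives the exact maximum number of modes of a unit-variance Gaussian mixture with means in $[-A,A]$, which is asymptotic to $A^2/4$.
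\end{abstract}

\section{Introduction}

Robust estimation and learning rely on loss functions that limit the influence of outlying samples \cite{huber}. A bounded loss limits this influence strongly, but it cannot be convex, and its sum over a dataset may have many local minimizers. Their number tells us how far the resulting statistic is from being unique, and whether a local search can be trusted to find it.

Building on their generalized Huber loss \cite{gg21}, Gokcesu and Gokcesu \cite{gg22} introduced the smoothed Hamming loss
\begin{align}
L_H(x)=-\frac{1}{e^{kx}+e^{-kx}+m},\qquad k>0,\ m>-2,\label{eq:LH}
\end{align}
and singled out the choice $m=2$. For samples $x_1,\ldots,x_N\in[0,1]$, the objective is then
\begin{align}
C(x)=-\sum_{n=1}^{N}\frac{1}{e^{k(x-x_n)}+e^{-k(x-x_n)}+2}.\label{eq:C}
\end{align}
We call its local minimizers \emph{pseudo-modes}. Let $M(k)$ be their largest number over all $N$ and all samples in $[0,1]$. The main theorem of \cite{gg22} states that $C$ is quasi-convex for $k=2.633$, i.e., $M(2.633)=1$, and its proof applies whenever $\cosh k<7$. However, $L_H$ resembles the Hamming loss only for large $k$, where that theorem gives no information.

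Since $-C$ is proportional to a mixture of logistic densities, the closest related work concerns the modes of mixtures.
\begin{enumerate}
\item General families: Kemperman \cite{kemperman} gave necessary and sufficient conditions for all mixtures of a family to have at most $s$ modal intervals.
\item Two components: Do\v{s}l\'a \cite{dosla} gave explicit bimodality criteria for several families, including the logistic one.
\item Gaussian components: let $M_G(A)$ be the largest number of modes of a unit-variance Gaussian mixture with means in $[-A,A]$. Dytso, Yagli, Poor and Shamai \cite{dytso} proved $M_G(A)=O(A^2)$. Kashyap and Krishnapur \cite{kk} and Polyanskiy and Wu \cite{pw} showed that this order is attained. The construction in \cite{kk} guarantees about $A^2/(4\pi)$ modes.
\end{enumerate}
To our knowledge, the exact maximum as a function of the scale has not been determined for either kernel.\footnote{We have not been able to consult the full text of \cite{kemperman}, and we claim no priority for individual low-order cases.}

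We determine it for both. Let $\xi_s$ be the largest zero of the Legendre polynomial of degree $s$, and put
\begin{align}
k_s=4\artanh\xi_s=2\log\frac{1+\xi_s}{1-\xi_s}.\label{eq:ks}
\end{align}
Our main result, Theorem~\ref{thm:main}, is that
\begin{align}
M(k)=s\quad\Longleftrightarrow\quad k_s<k\leq k_{s+1}.
\end{align}
Since $k_1=0$ and $k_2=2.6339\ldots$, the theorem of \cite{gg22} belongs to the case $s=1$. The main step is to show that, on the shortest interval that allows $2s-1$ critical points counted with multiplicity, all of these points coincide. This reduces the problem to Gauss quadrature.

Section~\ref{sec:kernel} defines the class of kernels that we use and proves a sign property for it. Section~\ref{sec:extremal} shows that the critical points coincide in the extremal case. Section~\ref{sec:exact} computes the thresholds, and also gives the sharp quasi-convexity threshold for every $m>-2$. Section~\ref{sec:conc} discusses consequences and limitations.

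\section{Admissible Kernels}\label{sec:kernel}

For a real analytic function $\phi\not\equiv0$ on $\mathbb{R}$, let $Z(\phi)$ be its number of real zeros, counted with multiplicity.

\begin{definition}
A $p$-dimensional space of real analytic functions on $\mathbb{R}$ is a Chebyshev space if each of its nonzero elements satisfies $Z(\phi)\leq p-1$.
\end{definition}

\begin{example}\label{ex:exp}
For distinct real $\lambda_1,\ldots,\lambda_q$ and positive integers $e_1,\ldots,e_q$, the functions $\tau^je^{\lambda_a\tau}$, $0\leq j<e_a$, form a basis of a Chebyshev space \cite[Part V, Problem 75]{ps}. We call its elements exponential polynomials.
\end{example}

\begin{definition}\label{def:K}
A real analytic function $K:\mathbb{R}\to(0,\infty)$ is an admissible kernel if the following hold.
\begin{enumerate}
\item $K$ is even, $K'(x)<0$ for $x>0$, and $K(x)\to0$ as $x\to\infty$.
\item For all distinct $y_1,\ldots,y_q$ and positive integers $e_1,\ldots,e_q$, the functions
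\begin{align*}
K^{(j)}(\cdot-y_a),\qquad 1\leq a\leq q,\quad 0\leq j<e_a,
\end{align*}
form a basis of a Chebyshev space.
\end{enumerate}
\end{definition}

The second condition is a form of total positivity. The next two lemmas are classical \cite{karlin,ks}, and we include their proofs for completeness.

\begin{lemma}\label{lem:adm}
The kernels $e^{-x^2/2}$ and $\sech^2x$ are admissible.
\begin{proof}
Only the second condition needs proof. Let $p=\sum_ae_a$. For the Gaussian kernel, $K^{(j)}(x-y)$ equals $e^{-x^2/2}e^{xy}$ times a polynomial in $x$ of exact degree $j$, so Example~\ref{ex:exp} applies.

For the other kernel, put $t=e^{2x}$ and $\sigma=e^{2y}$. Then
\begin{align}
\sech^2(x-y)=\frac{4t\sigma}{(t+\sigma)^2}=4t\int_0^\infty\tau e^{-t\tau}\,\sigma e^{-\sigma\tau}\,d\tau.
\end{align}
Differentiating $j$ times in $y$ multiplies $\sigma e^{-\sigma\tau}$ by a polynomial in $\tau$ of exact degree $j$. Thus a nontrivial combination of the $p$ functions equals $4tG(t)$, where
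\begin{align}
G(t)=\int_0^\infty e^{-t\tau}\tau g(\tau)\,d\tau
\end{align}
and $g$ is a nonzero exponential polynomial with $l\leq p-1$ sign changes on $(0,\infty)$.

Suppose that $G$ has $l+1$ zeros in $(0,\infty)$, counted with multiplicity. Then $\tau g(\tau)$ is orthogonal on $(0,\infty)$ to an $(l+1)$-dimensional space of the kind in Example~\ref{ex:exp}. Some nonzero $\psi$ in that space vanishes at the $l$ sign changes of $g$. These zeros of $\psi$ must be simple, and it has no others. Hence $g\psi$ has constant sign on $(0,\infty)$, contrary to orthogonality. So $G\not\equiv0$, and it has at most $p-1$ positive zeros.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $U_1\subset\cdots\subset U_p$ be Chebyshev spaces with $\dim U_j=j$ and $U_1=\spn\{u\}$. Then
\begin{align*}
Z\big((v/u)'\big)\leq p-2\qquad\text{for all }v\in U_p\setminus U_1.
\end{align*}
\begin{proof}
Call a list $u_1,\ldots,u_l$ of real analytic functions regular if none of the Wronskians $W(u_1,\ldots,u_j)$, $j\leq l$, has a real zero. With $v_j=(u_j/u_1)'$, the identity
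\begin{align}
W(u_1,\ldots,u_j)=u_1^j\,W(v_2,\ldots,v_j)
\end{align}
shows that $v_2,\ldots,v_l$ is then regular too. By induction on $l$ and Rolle's theorem, a nontrivial combination of a regular list of length $l$ has at most $l-1$ zeros.

Choose $u_1=u,u_2,\ldots,u_p$ so that the first $j$ functions span $U_j$. This list is regular, because a zero of the $j$th Wronskian would give a nonzero element of $U_j$ with a zero of order at least $j$. Finally, $(v/u)'$ is a nontrivial combination of the regular list $v_2,\ldots,v_p$.
\end{proof}
\end{lemma}

The following sign property is what will force the critical points together. Since $K$ is even, we have $K^{(j)}(z-y)=(-1)^jK^{(j)}(y-z)$, so Definition~\ref{def:K} applies in either variable.

\begin{lemma}\label{lem:sign}
Let $K$ be admissible, let $z_1<\cdots<z_r$ with $r\geq2$, and let $d_1,\ldots,d_r$ be positive integers with sum $D$. For real $c_{ij}$, not all zero, put
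\begin{align}
h_i(y)=\sum_{j=0}^{d_i-1}c_{ij}K^{(j)}(z_i-y),\qquad h=\sum_{i=1}^rh_i.\label{eq:h}
\end{align}
If $Z(h)=D-1$, then $h_1$ is either positive at all real zeros of $h$ or negative at all of them.
\begin{proof}
Define the functionals
\begin{align}
\Lambda_i\phi=\sum_{j=0}^{d_i-1}c_{ij}\phi^{(j)}(z_i),\qquad\Lambda=\sum_{i=1}^r\Lambda_i.
\end{align}
Let $U$ be spanned by the functions $K^{(l)}(\cdot-y)$, where $y$ is a real zero of $h$ and $l$ is less than its multiplicity. Then $\dim U=D-1$. Moreover, $\Lambda$ vanishes on $U$, because $\Lambda K^{(l)}(\cdot-y)=(-1)^lh^{(l)}(y)$.

Suppose that the claim fails. Then $h_1$ vanishes at a zero $y$ of $h$, or has opposite signs at two zeros $y,y'$. In the first case, let $u=K(\cdot-y)$. In the second, let
\begin{align}
u=|h_1(y')|K(\cdot-y)+|h_1(y)|K(\cdot-y').
\end{align}
In both cases,
\begin{align}
u\in U,\qquad u>0,\qquad\Lambda_1u=0.\label{eq:u}
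\end{align}

There is a chain of Chebyshev spaces from $\spn\{u\}$ to $U$. In the second case, its second member is $\spn\{K(\cdot-y),K(\cdot-y')\}$. In both cases, we continue by adding the remaining generators of $U$ one at a time, in order of increasing $l$. By Lemma~\ref{lem:chain}, every nonconstant $\phi$ in $V=\{v/u:v\in U\}$ satisfies
\begin{align}
Z(\phi')\leq D-3.\label{eq:D3}
\end{align}

Consider the following $D-1$ functionals on $V$:
\begin{align}
\phi\mapsto\phi^{(j)}(z_i),\qquad0\leq j<d_i,\quad(i,j)\neq(1,0).\label{eq:basis}
\end{align}
Suppose that all of them vanish at $\phi$. Then $\phi'$ has at least $D-r$ zeros at the points $z_i$, counted with multiplicity. Since $\phi(z_2)=\cdots=\phi(z_r)=0$, Rolle's theorem gives $r-2$ further zeros. By \eqref{eq:D3}, $\phi$ is constant, and $\phi(z_2)=0$ gives $\phi=0$. As $\dim V=D-1$, the functionals \eqref{eq:basis} are linearly independent on $V$.

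By the Leibniz rule, for all $\phi\in V$,
\begin{align}
0=\Lambda(u\phi)=\sum_{i=1}^r\sum_{j=0}^{d_i-1}\tilde c_{ij}\phi^{(j)}(z_i),
\end{align}
where the linear map $c\mapsto\tilde c$ is triangular with diagonal entries $u(z_i)>0$. By \eqref{eq:u}, $\tilde c_{10}=\Lambda_1u=0$. Linear independence now gives $\tilde c=0$, and hence $c=0$, a contradiction.
\end{proof}
\end{lemma}

\section{Narrowest Mixtures with Many Critical Points}\label{sec:extremal}

In this section, $K$ is any admissible kernel. A mixing measure is a nonzero finite positive measure $\mu$ with compact support. Its \emph{width} is the length of the convex hull of its support, and its mixture is
\begin{align}
f_\mu(x)=\int K(x-y)\,d\mu(y).
\end{align}
This function is real analytic. Its derivative is positive to the left of the support and negative to the right, so $Z(f_\mu')$ is finite and odd. A \emph{mode} is a local maximizer of $f_\mu$, and $s$ modes require at least $2s-1$ distinct critical points.

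If $\mu$ consists of $q$ atoms, then Definition~\ref{def:K} with all $e_a=2$ gives
\begin{align}
Z(f_\mu')\leq2q-1.\label{eq:atoms}
\end{align}
In particular, there are at most $q$ modes, as is well known in the Gaussian case \cite{silverman}.

\subsection{Coincidence of the Critical Points}

\begin{definition}
For $s\geq2$, let $w_s$ be the infimum of the widths of the mixing measures with $Z(f_\mu')\geq2s-1$. A measure that attains this infimum is called $s$-extremal.
\end{definition}

\begin{lemma}\label{lem:exist}
We have $0<w_s<\infty$, and an $s$-extremal measure exists.
\begin{proof}
Choose $R>0$ with $sK(R/2)<K(0)$. The mixture $\sum_{a=1}^sK(x-aR)$ is larger at each $aR$ than at $(a\pm\frac12)R$. It therefore has at least $s$ modes, so $w_s<\infty$.

Take probability measures $\mu_l$ on $[0,b_l]$ with $b_l\downarrow w_s$ and $Z(f_{\mu_l}')\geq2s-1$. Along a subsequence, they converge weakly to a probability measure $\mu$ on $[0,w_s]$. Since $K$ extends holomorphically to a neighborhood of $[-b_1,b_1]$, we have $f_{\mu_l}'\to f_\mu'$ uniformly on a complex neighborhood of $[0,b_1]$. All real zeros of $f_{\mu_l}'$ lie in $[0,b_1]$, so we may assume that $2s-1$ of them, listed with multiplicity, converge. Their limits are real, and Hurwitz's theorem gives $Z(f_\mu')\geq2s-1$. Thus $\mu$ is $s$-extremal. By \eqref{eq:atoms}, it is not a single atom, so $w_s>0$.
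\end{proof}
\end{lemma}

As is usual in moment problems \cite{ks}, extremality produces a nonnegative function that vanishes on the support. We let the critical points move during the variation, which removes one derivative at each of them.

\begin{lemma}\label{lem:cert}
Let $\mu$ be $s$-extremal and supported in $[0,w_s]$. Let $z_1<\cdots<z_r$ be the real zeros of $f_\mu'$, with exact multiplicities $d_1,\ldots,d_r$. Then there are real $c_{ij}$, not all zero, such that
\begin{align*}
\sum_{i=1}^r\sum_{j=1}^{d_i-1}c_{ij}K^{(j)}(z_i-y)\geq0\qquad\text{for all }y\in[0,w_s].
\end{align*}
\begin{proof}
Put $D=\sum_id_i$ and
\begin{align}
\Psi(y)=\big(K^{(j)}(z_i-y)\big)_{1\leq i\leq r,\ 1\leq j<d_i}\in\mathbb{R}^{D-r}.
\end{align}
Suppose that the claim fails. Then the convex cone generated by $\Psi([0,w_s])$ lies in no closed half-space, so it is all of $\mathbb{R}^{D-r}$. Write each coordinate vector and its negative as a positive combination of values of $\Psi$, and add these representations. This gives $y_1,\ldots,y_l\in[0,w_s]$ and $\lambda_1,\ldots,\lambda_l>0$ such that the $\Psi(y_a)$ span $\mathbb{R}^{D-r}$ and
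\begin{align}
\sum_{a=1}^l\lambda_a\Psi(y_a)=0.\label{eq:lambda}
\end{align}
If $D=r$, we take $l=0$, and the system $G=0$ below is empty.

For $(\tau,\rho)\in\mathbb{R}^l\times\mathbb{R}$ near $(0,1)$, define
\begin{align}
F_{\tau,\rho}(x)=\int K(x-\rho y)\,d\mu(y)+\sum_{a=1}^l\tau_aK(x-\rho y_a).
\end{align}
The point $z_i$ is a simple zero of $F_{0,1}^{(d_i)}=f_\mu^{(d_i)}$. By the implicit function theorem, it continues smoothly to a zero $z_i(\tau,\rho)$ of $F_{\tau,\rho}^{(d_i)}$, and these $r$ points remain distinct. Put
\begin{align}
G(\tau,\rho)=\Big(F_{\tau,\rho}^{(j)}\big(z_i(\tau,\rho)\big)\Big)_{1\leq i\leq r,\ 1\leq j<d_i}.
\end{align}
Then $G(0,1)=0$, and $G(\tau,\rho)=0$ implies that $F_{\tau,\rho}'$ has at least $D\geq2s-1$ real zeros, counted with multiplicity.

Since $f_\mu^{(j+1)}(z_i)=0$ for $1\leq j<d_i$, the motion of the points $z_i$ does not contribute to the differential of $G$ at $(0,1)$. Hence
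\begin{align}
\frac{\partial G}{\partial\tau_a}(0,1)=\Psi(y_a).
\end{align}
The differential is therefore onto. Near $(0,1)$, the set $\{G=0\}$ is a smooth manifold, and its tangent space at $(0,1)$ is the kernel of this differential.

Choose $\dot\tau$ with $\sum_a\dot\tau_a\Psi(y_a)=\partial_\rho G(0,1)$. By \eqref{eq:lambda}, we may add a large multiple of $\lambda$ to make every $\dot\tau_a$ positive. Then $(\dot\tau,-1)$ is a tangent vector. A curve in the manifold with this tangent contains a point with all $\tau_a>0$ and $0<\rho<1$. At that point, $F_{\tau,\rho}$ is the mixture of a positive measure of width $\rho w_s<w_s$, which contradicts the definition of $w_s$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:coincide}
Let $K$ be admissible and $s\geq2$. Every $s$-extremal measure $\mu$ consists of a finite number $q\geq s$ of atoms, and $f_\mu'$ has exactly one real zero, whose multiplicity is $2q-1$.
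\begin{proof}
Translate $\mu$ into $[0,w_s]$, and put $D=Z(f_\mu')$. Take the coefficients of Lemma~\ref{lem:cert}, set $c_{i0}=0$, and define $h_i$ and $h$ by \eqref{eq:h}. For each $i$,
\begin{align}
\int h_i\,d\mu=\sum_{j=1}^{d_i-1}c_{ij}f_\mu^{(j)}(z_i)=0.\label{eq:inth}
\end{align}
Thus $\int h\,d\mu=0$. Since $h\geq0$ on $[0,w_s]$, it vanishes on the support of $\mu$.

By admissibility, $h\not\equiv0$ and $Z(h)\leq D-1$. Hence $\mu$ consists of a finite number $q$ of atoms. Each atom inside $(0,w_s)$ is at least a double zero of $h$. Together with \eqref{eq:atoms}, this gives
\begin{align}
2q-2\leq Z(h)\leq D-1\leq2q-2.
\end{align}
So $Z(h)=D-1$ and $D=2q-1$. In particular, $q\geq s$.

If $r\geq2$, Lemma~\ref{lem:sign} shows that $h_1$ has one strict sign on the support of $\mu$. This contradicts \eqref{eq:inth} for $i=1$. Therefore $r=1$.
\end{proof}
\end{theorem}

\subsection{Splitting a Multiple Critical Point}

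\begin{lemma}\label{lem:split}
Let $\mu$ consist of $q$ atoms, and let $f_\mu'$ have a real zero of multiplicity $2q-1$. Then arbitrarily small changes of the weights and positions of the atoms produce a mixture with exactly $q$ modes. These modes have equal heights, and the second derivative is negative at each of them.
\begin{proof}
Assume that the zero is at the origin. Write $f_\theta(x)=\sum_a\beta_aK(x-y_a)$ with $\theta=(\beta,y)\in\mathbb{R}^{2q}$, and let $\theta_0$ correspond to $\mu$. For $0\leq j<2q$, let $G_j(\theta,\epsilon)$ be the divided difference of $f_\theta-f_\mu(0)$ at the first $j+1$ of the nodes
\begin{align}
\epsilon,\ \epsilon,\ 2\epsilon,\ 2\epsilon,\ \ldots,\ q\epsilon,\ q\epsilon.
\end{align}
By the integral formula for divided differences, $G$ is smooth, and $G_j(\theta,0)$ is the $j$th Taylor coefficient of $f_\theta-f_\mu(0)$ at the origin. Thus $G(\theta_0,0)=0$.

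If $(\dot\beta,\dot y)$ is in the kernel of $\partial_\theta G(\theta_0,0)$, then
\begin{align}
\sum_{a=1}^q\big(\dot\beta_aK(x-y_a)-\beta_a\dot y_aK'(x-y_a)\big)
\end{align}
vanishes to order at least $2q$ at the origin. Admissibility and $\beta_a>0$ give $\dot\beta=\dot y=0$. By the implicit function theorem, $G(\theta,\epsilon)=0$ has a solution $\theta=\theta(\epsilon)$ that tends to $\theta_0$ as $\epsilon\downarrow0$.

For this solution, $f_\theta=f_\mu(0)$ and $f_\theta'=0$ at $\epsilon,2\epsilon,\ldots,q\epsilon$. Rolle's theorem gives $q-1$ further critical points between these. By \eqref{eq:atoms}, there are no others, and all are simple. They therefore alternate between maxima and minima, starting with a maximum, so the modes are $\epsilon,\ldots,q\epsilon$.
\end{proof}
\end{lemma}

\begin{corollary}\label{cor:general}
Let $s\geq2$. If $\mu$ has width at most $w_s$, then $f_\mu$ has at most $2s-3$ distinct critical points and at most $s-1$ modes. For each $w>w_s$, some finitely supported measure of width less than $w$ gives at least $s$ modes.
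\begin{proof}
Let the width be at most $w_s$. If $Z(f_\mu')\geq2s-1$, then $\mu$ is $s$-extremal, and there is a single critical point by Theorem~\ref{thm:coincide}. Otherwise $Z(f_\mu')\leq2s-3$, since this number is odd. For the last claim, apply Lemma~\ref{lem:split} to an $s$-extremal measure, which is possible by Lemma~\ref{lem:exist} and Theorem~\ref{thm:coincide}.
\end{proof}
\end{corollary}

\section{Exact Thresholds for the Smoothed Hamming Loss}\label{sec:exact}

By Corollary~\ref{cor:general}, it remains to compute $w_s$. By Theorem~\ref{thm:coincide}, this requires only a Taylor expansion at one point.

\subsection{Preliminaries}

We use the following classical facts on Gauss quadrature, which is also a standard tool for matching the moments of mixtures \cite{wy}.

\begin{lemma}\label{lem:gauss}
Let $\gamma$ be a symmetric probability measure with infinite support and finite moments. Let $\pi_s$ be its orthogonal polynomial of degree $s$, with largest zero $\eta_s$.
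\begin{enumerate}
\item Some measure with positive masses at the $s$ zeros of $\pi_s$, and no other mass, has the same moments as $\gamma$ of orders $0,\ldots,2s-1$.
\item If a compactly supported positive measure $\nu$ has these moments, then the convex hull of its support contains $[-\eta_s,\eta_s]$.
\end{enumerate}
\begin{proof}
The first part is the Gauss quadrature theorem \cite[Section 3.4]{szego}. For the second, put $R(v)=\pi_s(v)/(v-\eta_s)$. Then $\int R^2d\nu=\int R^2d\gamma>0$ and
\begin{align}
\int(v-\eta_s)R(v)^2\,d\nu(v)=\int\pi_sR\,d\gamma=0.
\end{align}
So $\eta_s$ is a weighted average of points in the support of $\nu$. The same argument applies to the zero $-\eta_s$.
\end{proof}
\end{lemma}

\subsection{Number of Pseudo-Modes}

\begin{lemma}\label{lem:legendre}
For $K(x)=\sech^2x$ and $s\geq2$, we have
\begin{align*}
w_s=2\artanh\xi_s,
\end{align*}
and some $s$-extremal measure has exactly $s$ atoms.
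\begin{proof}
With $u=\tanh x$ and $v=\tanh y$,
\begin{align}
\sech^2(x-y)=\frac{(1-u^2)(1-v^2)}{(1-uv)^2}.
\end{align}
Let $\nu$ be the image of the measure $\sech^2(y)\,d\mu(y)$ under $y\mapsto\tanh y$, and let $\nu_j=\int v^jd\nu$. Expanding the denominator gives
\begin{align}
f_\mu(x)=(1-u^2)\sum_{j\geq0}(j+1)\nu_ju^j.
\end{align}
The derivative $f_\mu'$ vanishes to order at least $2s-1$ at the origin exactly when $f_\mu=\nu_0+O(u^{2s})$. After division by $1-u^2$, this says that for $0\leq j\leq2s-1$,
\begin{align}
\frac{\nu_j}{\nu_0}=\begin{cases}1/(j+1),&j\text{ even},\\0,&j\text{ odd}.\end{cases}\label{eq:mom}
\end{align}
These are the moments of the uniform distribution on $[-1,1]$, whose orthogonal polynomials are the Legendre polynomials.

By Theorem~\ref{thm:coincide}, an $s$-extremal measure satisfies \eqref{eq:mom} after a translation. The second part of Lemma~\ref{lem:gauss} then gives $w_s\geq2\artanh\xi_s$. Conversely, let $\nu$ be the measure in the first part of that lemma. The corresponding $\mu$ has $s$ atoms and width $2\artanh\xi_s$, and it satisfies $Z(f_\mu')\geq2s-1$.
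\end{proof}
\end{lemma}

Since $\xi_s$ increases strictly from $\xi_1=0$ to $1$, the intervals $(k_s,k_{s+1}]$ defined by \eqref{eq:ks} partition $(0,\infty)$.

\begin{theorem}\label{thm:main}
Let $s\geq1$ and $k_s<k\leq k_{s+1}$.
\begin{enumerate}
\item For every $N$ and all samples in $[0,1]$, the objective $C$ has at most $2s-1$ critical points and at most $s$ local minimizers on $\mathbb{R}$.
\item For every sufficiently large $N$, there are $N$ samples in $[0,1]$ for which $C$ has exactly $s$ local minimizers.
\end{enumerate}
Thus $M(k)=s$. Moreover, as $k\to\infty$,
\begin{align*}
M(k)=\frac{j_0}{2}\,e^{k/4}+O(1),
\end{align*}
where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$.
\begin{proof}
Let $K=\sech^2$. Since $e^t+e^{-t}+2=4\cosh^2(t/2)$,
\begin{align}
C(x)=-\frac14f_\mu\Big(\frac{kx}{2}\Big),\qquad\mu=\sum_{n=1}^N\delta_{kx_n/2}.\label{eq:Cf}
\end{align}
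The width of $\mu$ is at most $k/2$, and $k/2\leq k_{s+1}/2=w_{s+1}$ by Lemma~\ref{lem:legendre}. The first part follows from Lemma~\ref{lem:adm} and Corollary~\ref{cor:general}.

The second part is immediate for $s=1$. For $s\geq2$, we have $k/2>w_s$. Apply Lemma~\ref{lem:split} to the measure with $s$ atoms in Lemma~\ref{lem:legendre}. After translation and normalization, we obtain a probability measure $\sum_{a=1}^s\beta_a\delta_{y_a}$ on $[0,k/2]$ whose mixture has $s$ modes with negative second derivative. Such modes persist under small changes of the weights. Choose integers $N_a\geq0$ with sum $N$ and $|N_a-N\beta_a|\leq1$, and place $N_a$ samples at $2y_a/k$. For large $N$, \eqref{eq:Cf} gives at least $s$ local minimizers, and the first part allows no more.

Finally, write $\xi_s=\cos\theta_s$ with $0<\theta_s\leq\pi/2$. The classical estimate $\theta_s=j_0/(s+\frac12)+O(s^{-3})$ \cite[Section 6.3]{szego} gives
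\begin{align}
e^{k_s/4}=\cot\frac{\theta_s}{2}=\frac{2s+1}{j_0}+O(s^{-1}).
\end{align}
The asymptotic formula follows from $k_s<k\leq k_{s+1}$.
\end{proof}
\end{theorem}

\begin{example}
The first thresholds are
\begin{align*}
k_2&=2\log(2+\sqrt3)\approx2.634,&k_4&\approx5.191,\\
k_3&=2\log(4+\sqrt{15})\approx4.127,&k_5&\approx6.023.
\end{align*}
At $k=k_3$, an extremal dataset has $25$ samples at $0$, $16$ at $1/2$ and $25$ at $1$. For it, $C'$ has a zero of multiplicity five at $1/2$.
\end{example}

\begin{remark}
The first part of Theorem~\ref{thm:main} holds with the same proof for weighted samples, and for the expected loss under any distribution on $[0,1]$. When weights are allowed, Lemma~\ref{lem:split} shows that $s$ samples attain the bound, and that all $s$ pseudo-modes can be global minimizers.
\end{remark}

\subsection{Other Bounded Losses}

We first treat the Gaussian kernel, which corresponds to the bounded loss $1-e^{-x^2/2}$.

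\begin{corollary}\label{cor:gaussian}
Let $\zeta_s$ be the largest zero of the Hermite polynomial of degree $s$ for the weight $e^{-x^2/2}$. For $s\geq1$ and $A>0$,
\begin{align*}
M_G(A)=s\quad\Longleftrightarrow\quad\zeta_s<A\leq\zeta_{s+1}.
\end{align*}
In particular, $M_G(A)=A^2/4+O(A^{2/3})$ as $A\to\infty$.
\begin{proof}
For $K(x)=e^{-x^2/2}$ and $d\nu=e^{-y^2/2}d\mu$,
\begin{align}
f_\mu(x)=e^{-x^2/2}\int e^{xy}\,d\nu(y).
\end{align}
Hence $f_\mu'$ vanishes to order at least $2s-1$ at the origin exactly when $\nu$, after normalization, has the standard normal moments up to order $2s-1$. As in Lemma~\ref{lem:legendre}, Theorem~\ref{thm:coincide} and Lemma~\ref{lem:gauss} give $w_s=2\zeta_s$ for $s\geq2$. The equivalence follows from Corollary~\ref{cor:general}. The asymptotic formula follows from $\zeta_s^2=4s+O(s^{1/3})$ \cite[Section 6.32]{szego}.
\end{proof}
\end{corollary}

For other values of $m$ in \eqref{eq:LH}, we find the first threshold directly, without using admissibility. The proof reduces the question to pairs of samples, in the spirit of \cite{kemperman}.

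\begin{proposition}\label{prop:m}
Let $m>-2$. The function $\sum_nL_H(x-x_n)$ is quasi-convex for every finite sample set in $[0,1]$ if and only if
\begin{align*}
k\leq\kappa(m):=2\arcosh\frac{m+\sqrt{m^2+32}}{4}.
\end{align*}
\begin{proof}
Put $c=m/2>-1$ and $\psi(t)=\sinh t/(\cosh t+c)^2$. The derivative of the objective is a positive multiple of $\Phi(kx)$, where $\Phi(t)=\sum_n\psi(t-kx_n)$. For $a>0$, let
\begin{align}
R(a)=\frac{\psi'(a)}{\psi(a)}=\coth a-\frac{2\sinh a}{\cosh a+c}.
\end{align}
For $a,b>0$, put $S=\cosh\frac{a+b}{2}$ and $T=\cosh\frac{a-b}{2}$, so that $1\leq T<S$. The addition formulas give
\begin{align}
\frac{R(a)+R(b)}{2\sinh\frac{a+b}{2}}=\frac{S}{S^2-T^2}-\frac{2(S+cT)}{B},
\end{align}
where
\begin{align*}
B&=(\cosh a+c)(\cosh b+c)\\
&=S^2+T^2-1+2cST+c^2>0.
\end{align*}
Thus $R(a)+R(b)$ has the sign of
\begin{align}
Q(S,T)=-S^3+3ST^2+2cT^3+(c^2-1)S.
\end{align}
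Since $\partial_TQ=6T(S+cT)>0$ for $1\leq T\leq S$,
\begin{align}
Q(S,T)\geq Q(S,1)=(S+c)(2+cS-S^2).
\end{align}
The last expression has the sign of $\kappa(m)-(a+b)$.

Let $k<\kappa(m)$ and $\Phi(t)=0$. Let $a$ run over the positive values of $t-kx_n$, and $b$ over the positive values of $kx_n-t$, with repetitions. As $\psi$ is odd, $\sum_a\psi(a)$ and $\sum_b\psi(b)$ have a common value $E$. If $E=0$, then $\Phi'(t)=N\psi'(0)>0$. Otherwise, since $\psi'(0)>0$ and always $a+b\leq k$,
\begin{align}
\Phi'(t)&\geq\sum_a\psi'(a)+\sum_b\psi'(b)\nonumber\\
&=\frac1E\sum_{a,b}\psi(a)\psi(b)\big(R(a)+R(b)\big)>0.
\end{align}
So $\Phi$ has a single zero, at which it passes from negative to positive, and the objective is quasi-convex. Pointwise limits preserve quasi-convexity, which covers $k=\kappa(m)$.

For $k>\kappa(m)$, take the two samples $0$ and $1$. Then $\Phi(k/2)=0$ and $\Phi'(k/2)=2\psi(k/2)R(k/2)<0$. The objective has a strict local maximum at $1/2$, so it is not quasi-convex.
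\end{proof}
\end{proposition}

\section{Discussions and Conclusion}\label{sec:conc}

Theorem~\ref{thm:main} gives the exact worst-case cost of a sharper approximation to the Hamming loss. For $k\leq k_2$, including the endpoint, the objective has a single critical point. It is then strictly quasi-convex, and the exponentially convergent search of \cite{gg22} applies. One more pseudo-mode becomes possible after each of $k_2,k_3,\ldots$, and their number grows exponentially in $k$, although the loss has width of order $1/k$.

The Gaussian kernel behaves differently, since its worst-case number of modes is quadratic in the scale. Corollary~\ref{cor:gaussian} also applies to the nonparametric maximum likelihood estimator of a Gaussian location mixture. Its atoms are modes of a Gaussian mixture centered at the observations \cite[Section 2]{pw}. For a sample of range $\Delta>0$, it therefore has at most $M_G(\Delta/2)\sim\Delta^2/16$ atoms, which makes the quadratic bound of \cite{pw} explicit.

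All of these statements concern the worst case. Our examples are small perturbations of a very flat objective, so their minima may be shallow, and we give no estimate of the number of unweighted samples that they need. For $m\neq2$, we have determined only the first threshold.

\end{document}
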